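# Client-only Gibbs Sampling on a Lattice: A Freezing Transition and the Optimal Message Length

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider sampling from $\exp(-\sum_{i=1}^n f_i(x))$, $x\in\mathbb R^d$, with the client-only Gibbs sampler of Yuan, Fan, Liang and Chen, whose clients exchange real vectors. We determine how far these messages can be shortened by restricting the sampler to one fixed lattice shared by all clients. Assume strongly convex, smooth potentials with a common minimizer, a large expander network, small step sizes, warm starts and constant accuracy. Then the optimal message length is $\frac d2\log_2(1+\frac{\log n}{d})\pm O(d)$ bits. At this length the iteration bound of the real-valued sampler is kept. Below it, on every lattice, a Gaussian target requires more than $\exp(n^{1/3})$ iterations. For a one-dimensional Gaussian target, on expanders whose Green function has an asymptotically constant diagonal, we find the exact threshold and the exact exponent of the slowdown. In particular, a complete bipartite network can freeze at a precision where a sparse subnetwork mixes quickly. The lower bounds do not cover dithered quantizers.

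## 1 Introduction

Distributed samplers allow $n$ clients, each holding a private potential $f_i$, to draw from

$$\pi_\star(x)\propto\exp\Big(-\sum_{i=1}^n f_i(x)\Big),\qquad x\in\mathbb R^d.$$

Yuan, Fan, Liang and Chen, cited below as YFLC, do this without a server. They give each client a copy of $x$, couple neighboring copies by a quadratic penalty with step size $\eta$, and run a blocked Gibbs sampler on a bipartite network. For $\alpha$-strongly convex, $\beta$-smooth potentials with a common minimizer, their Proposition 5.5 gives accuracy $\epsilon$ after $\tilde O(n^2\beta^2d/(\alpha^2\epsilon^2\gamma))$ iterations. Here $\gamma$ is the spectral gap of the network and $\eta=O(\alpha\epsilon^2\gamma/(\beta^2dn))$.

Every message in that algorithm is a real vector, and YFLC leave the reduction of communication cost as a direction for future work. A direct way to obtain finite messages while keeping an exact Gibbs sampler is to restrict all copies to a lattice $\Lambda$. On the grid $\delta\mathbb Z^d$, an update then costs about $\frac12\log_2T$ bits per coordinate, where $T=\eta/\delta^2$.

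One might expect a large constant $T$ to suffice, since the grid disturbs a single update by an amount exponentially small in $T$. On a well-connected network, however, all clients feel this disturbance in phase. The $n$ small contributions add up to a periodic barrier, and the network average is trapped between two grid points. The size of this barrier is governed by the diagonal of the Green function of the network.

Our contributions are as follows.

- **Freezing.** For a Gaussian target and $\eta\le1/(n\alpha)$, we prove a lower bound on the number of iterations for every network and every lattice (Theorem 4.1). On expanders it is stretched exponential in $n$ unless $T$ is at least of order $\log n$.
- **Optimal message length.** Under the assumptions of YFLC, a fine enough lattice keeps their iteration bound on every network (Theorem 5.3). On expanders, for warm starts and constant accuracy, the two results match up to $O(1)$ bits per coordinate (Proposition 5.4).
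- **Exact threshold.** Consider a one-dimensional Gaussian target, with $\eta\alpha\le1/n$ polynomially small, on expanders whose Green function has diagonal $g_\infty+o(1)$. If $T=\tau\log n/(2\pi^2g_\infty)$, the warm-start mixing time is $\exp(n^{1-\tau+o(1)})$ for $\tau<1$ and $O(1/(\eta\alpha))$ for $\tau>1$ (Theorem 6.1).

## 2 Related works

**Gibbs samplers on augmented distributions.** Vono, Paulin & Doucet (2022) analyze quadratic splitting with a server. Yuan et al. (2023) and YFLC treat bipartite networks, and Ascolani, Lavenant & Zanella (2024) prove entropy contraction for Gibbs samplers on log-concave targets. All these works use real-valued variables. Our bias estimate in Theorem 5.3 follows the approach of Vono, Paulin & Doucet, who bound the augmented density from above and below.

**Sampling with few bits.** Vono, Plassier et al. (2022) compress gradients in federated Langevin dynamics, and Zhang, Wilson & De Sa (2022) study low-precision Langevin dynamics. Their randomized quantizers do not define a Gibbs sampler, and our lower bounds do not apply to them.

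**Integer-valued fields.** For a scalar Gaussian target, our augmented distribution is an integer-valued Gaussian free field with a small mass. It is classical that such fields can be pinned. Göpfert & Mack (1982) proved this at all temperatures in dimension three, and Peled, Samotij & Yehudayoff (2013) showed that Lipschitz functions on good expanders are typically flat. Glauber dynamics has been analyzed for hierarchical integer-valued models (Bauerschmidt & Bodineau, 2020) and for the real-valued field (Bristiel, 2026). We know of no earlier determination of the threshold or exponent in Theorem 6.1.

Our lower bound combines a correlation inequality of Regev & Stephens-Davidowitz (2017) with the paving theorem of Marcus, Spielman & Srivastava (2015). Our upper bounds adapt the auxiliary-field method of Bauerschmidt & Bodineau (2019).

## 3 Preliminaries

### 3.1 Problem setting

**Assumption 3.1.** Each $f_i$ is $\alpha$-strongly convex and $\beta$-smooth, and the $f_i$ have a common minimizer. We normalize $\min f_i=0$.

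**Assumption 3.2.** The network is connected and bipartite, with sides $A,B$ and $n\ge2$ clients. Its symmetric weights $\sigma_{ij}\ge0$ satisfy $s_i:=\sum_j\sigma_{ij}\le1$.

Let $L$ be the weighted Laplacian and $\Lambda\subset\mathbb R^d$ a full-rank lattice. Algorithm 1 is Algorithm 2 of YFLC applied to

$$\mu(x)\propto\exp\Big(-\sum_i f_i(x_i)-\frac{1}{2\eta}x^\top Lx\Big),\qquad x\in\Lambda^n.$$

An $n\times n$ matrix acts on $(\mathbb R^d)^n$ through its Kronecker product with $I_d$.

---

**Algorithm 1** Client-only Gibbs sampling on a lattice

**Input:** step size $\eta$, lattice $\Lambda$, initial state $x\sim\nu_0$, known to neighbors.

**for** $k=1,\dots,K$ **do**

- Step 1: Each $i\in B$ draws $x_i\in\Lambda$ with probability proportional to $\exp(-f_i(x_i)-\sum_j\frac{\sigma_{ij}}{2\eta}\|x_i-x_j\|^2)$ and sends its increment to its neighbors.
- Step 2: Each $i\in A$ does the same.

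**Output:** $Y=\bar x+\mathcal N(0,\frac{\eta}{4n}I_d)$, where $\bar x=\frac1n\sum_ix_i$.

---

The final noise gives the output a density. As in YFLC, conditional draws are exact, and the single final average is not counted as communication.

### 3.2 Notation

The law of the state after $K$ iterations is $\nu_K$. A start is *warm* if $\nu_0\le2\mu$. Superscripts denote marginals.

Let $J=\mathbf 1\mathbf 1^\top/n$ and $\Pi=I-J$. Write $\gamma$ for the smallest nonzero eigenvalue of $L$, $G=L^+$ for the Green function, and $g=\max_iG_{ii}$. *Expanders* are networks with $\gamma$ bounded below. We have $L\preceq2I$, and Cauchy–Schwarz gives $\Pi_{ii}^2\le G_{ii}L_{ii}$. Hence

$$s_i\ge\gamma/2,\qquad 1/s_i\le4g,\qquad 1/4\le g\le1/\gamma.\tag{1}$$

Let $\ell$ be the length of a shortest nonzero vector of the dual lattice $\Lambda^*$. The *resolution* is $T=\eta\ell^2$, which equals $\eta/\delta^2$ for $\delta\mathbb Z^d$.

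### 3.3 Sampling background

For a lattice $\mathcal L$ and $\Sigma\succ0$, Poisson summation states that

$$\sum_{x\in\mathcal L}e^{-\frac12(x-y)^\top\Sigma^{-1}(x-y)}=\frac{\sqrt{\det(2\pi\Sigma)}}{\det\mathcal L}\sum_{q\in\mathcal L^*}e^{-2\pi^2q^\top\Sigma q}\cos(2\pi\langle q,y\rangle).\tag{2}$$

The sum is largest at $y=0$. Completing the square therefore shows that the centered lattice Gaussian, with weights $e^{-x^\top\Sigma^{-1}x/2}$, satisfies (Banaszczyk, 1993)

$$\mathbf E e^{\langle t,x\rangle}\le e^{t^\top\Sigma t/2}.\tag{3}$$

Following Micciancio & Regev (2007), we measure the fineness of $\Lambda$ by $\omega(v)=\sum_{w\in\Lambda^*\setminus\{0\}}e^{-2\pi^2v\|w\|^2}$. By a packing argument, at most $(2k+3)^d\le5^{kd}$ dual vectors have length in $[k\ell,(k+1)\ell)$. Thus

$$\omega(v)\le2\cdot5^de^{-2\pi^2v\ell^2}\quad\text{whenever the right side is at most }1.\tag{4}$$

For $0<z<1$, Jacobi's triple product is

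$$\theta_z(y):=\sum_{k\in\mathbb Z}z^{k^2}e^{2\pi\mathrm iky}=\prod_{j\ge1}(1-z^{2j})\,|1+z^{2j-1}e^{2\pi\mathrm iy}|^2.\tag{5}$$

A law $p$ satisfies LSI($\rho$) if $\mathrm{KL}(\cdot\|p)\le I(\cdot\|p)/(2\rho)$, where $I$ is the relative Fisher information. This holds if $p$ is $\rho$-strongly log-concave. Perturbing $\log p$ by a function of oscillation $\Delta$ reduces $\rho$ by a factor of at most $e^{\Delta}$ (Holley–Stroock).

**Lemma 3.3** (Regev & Stephens-Davidowitz, 2017). *Let $q$ have weights $e^{-q^\top Cq}$ on a lattice $\mathcal L$. Then $\mathbf E\cos(2\pi\langle q,y\rangle)$ does not decrease if $C$ is increased in the semidefinite order, or if $\mathcal L$ is replaced by a subgroup.*

*Proof.* We recall the duplication argument, which goes back to Ginibre (1970). Let $q'$ be an independent copy of $q$. Given their common class modulo $2\mathcal L$, the vectors $q+q'$ and $q-q'$ are i.i.d. With $\chi(r)=\sin(\pi\langle r,y\rangle)\sin(\pi\langle r,y'\rangle)$, it follows that

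$$\operatorname{Cov}\big(\cos2\pi\langle q,y\rangle,\ \cos2\pi\langle q,y'\rangle\big)=2\,\mathbf E[\chi(q+q')\chi(q-q')]\ge0.$$

Both operations multiply the weights by an average of $\cos2\pi\langle q,y'\rangle$ over $y'$. The average is Gaussian in the first case and uniform on the annihilator of the subgroup in the second. $\square$

**Lemma 3.4** (Marcus, Spielman & Srivastava, 2015, Corollary 1.5). *Suppose $\sum_i\xi_i\xi_i^\top\preceq I$ and $\|\xi_i\|^2\le c$. For every integer $r\ge1$, the vectors can be split into $r$ groups, each satisfying $\|\sum\xi_i\xi_i^\top\|\le(r^{-1/2}+c^{1/2})^2$.*

The published statement assumes $\sum_i\xi_i\xi_i^\top=I$. Our form follows by adding short vectors.

## 4 Analysis of Freezing on Coarse Lattices

In this section all clients hold the same Gaussian potential, so the average of the real-valued augmented distribution has no bias. The failure below is caused by the lattice alone.

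**Theorem 4.1.** *Let Assumption 3.2 hold, let $f_i(x)=\frac\alpha2\|x\|^2$, and let $\eta\le1/(n\alpha)$. For any lattice $\Lambda$ and any $u\in(0,1]$, set $T_*=\max\{T,4\}$ and*

$$\Psi=\frac{u^2\gamma g\,n}{6}\exp\big(-2\pi^2(1+u)^2gT_*\big).$$

*There is a warm start from which $\mathrm{TV}(\operatorname{law}(Y),\pi_\star)>1/5$ for every $1\le K\le e^{\Psi}/(100n)$.*

*Proof.* A suitable integer multiple $w$ of a shortest dual vector satisfies $1\le\eta\|w\|^2\le T_*$. We follow the statistic $t(x)=\langle w,\bar x\rangle\in\mathbb Z/n$. The law $\mu$ is a centered lattice Gaussian with precision matrix $Q=L/\eta+\alpha I$.

*Step 1: a nearly uncorrelated set of clients.* Apply Lemma 3.4 with $\xi_i=\sqrt\gamma\,G^{1/2}e_i$, $c=\gamma g$ and $r=\lceil1/(u^2\gamma g)\rceil\le2/(u^2\gamma g)$. The largest group is a set $S$ with

$$|S|\ge u^2\gamma gn/2,\qquad\|G_{SS}\|\le\big((r\gamma)^{-1/2}+g^{1/2}\big)^2\le(1+u)^2g.\tag{6}$$

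*Step 2: a bottleneck.* For $0<\varsigma\le\|w\|^2/(n\alpha)$, define

$$Z_\varsigma(a)=\sum_{x\in\Lambda^n}\exp\Big(-\frac12x^\top Qx+\frac{n\alpha\,t(x)^2}{2\|w\|^2}-\frac{(t(x)-a)^2}{2\varsigma}\Big).$$

Each term with $t(x)=a$ is at least $e^{-x^\top Qx/2}$, and $Z_\varsigma(0)$ is at most the normalizing constant of $\mu$. Therefore $\mu(t=a)\le Z_\varsigma(a)/Z_\varsigma(0)$.

The exponent equals $-\frac12(x-y)^\top\Sigma^{-1}(x-y)$, where $y=\mathbf 1\otimes aw/\|w\|^2$. Here $\Sigma$ is $Q^{-1}\otimes I_d$ with the eigenvalue in direction $\mathbf 1\otimes w$ replaced by $n\varsigma/\|w\|^2$. By (2),

$$\mu(t=a)\le\mathbf E\cos(2\pi\langle q,y\rangle),$$

where $q\in(\Lambda^*)^n$ has weights $e^{-2\pi^2q^\top\Sigma q}$.

Restrict $q$ to the subgroup on which $q_i=k_iw$, with $k_i\in\mathbb Z$ and $k_i=0$ outside $S$. There $\langle q,y\rangle=a\sum_ik_i$. Since $\Pi Q^{-1}\Pi\preceq\eta G$, (6) gives

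$$q^\top\Sigma q=\|w\|^2k^\top\Pi Q^{-1}\Pi k+\varsigma\Big(\sum_ik_i\Big)^2\le\big((1+u)^2gT_*+n\varsigma\big)\|k\|^2.$$

Replace the quadratic form by this upper bound, which makes the $k_i$ independent. By Lemma 3.3, neither change decreases the expectation. Letting $\varsigma\to0$, we obtain

$$\mu(t=a)\le\big(\theta_z(a)/\theta_z(0)\big)^{|S|},\qquad z=e^{-2\pi^2(1+u)^2gT_*}.$$

Every factor of (5) is largest at $0$. Keeping only the first gives

$$\frac{\theta_z(a)}{\theta_z(0)}\le1-\frac{4z\sin^2(\pi a)}{(1+z)^2}\le1-\frac z2\qquad\text{for }a\in[\tfrac14,\tfrac34].$$

This interval contains at most $n$ values of $t$, so

$$\mu\big(\tfrac14\le t\le\tfrac34\big)\le ne^{-|S|z/2}\le ne^{-\Psi}.\tag{7}$$

*Step 3: the chain rarely jumps over the bottleneck.* Consider a stationary update $x\to x'$ of side $B$. Side $A$ is treated in the same way. Define the linear function

$$D(x)=\sum_{i\in B}\Big\langle w,\ x_i-\frac{\sum_j\sigma_{ij}x_j}{s_i+\eta\alpha}\Big\rangle.$$

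Under the continuous Gaussian with precision $Q$, its summands are independent. Its variance there is $\sum_{i\in B}\eta\|w\|^2/(s_i+\eta\alpha)\le4gnT_*$, by (1).

Both $x$ and $x'$ have law $\mu$, and $n(t(x')-t(x))=D(x')-D(x)$. A jump larger than $1/2$ thus forces $D(x')>n/4$ or $D(x)<-n/4$. By (3),

$$\mathbf P\big(t(x')-t(x)>\tfrac12\big)\le2e^{-n/(128gT_*)}\le2e^{-\Psi}.\tag{8}$$

The last step uses $\Psi\le\frac n6e^{-2\pi^2gT_*}\le n/(300gT_*)$.

*Step 4: conclusion.* Take $\nu_0=\mu(\cdot\mid t\le0)$, which is warm by symmetry. The law of its trajectory is at most twice the stationary one. To reach $t\ge1/4$, one of the $2K$ updates must land in $[1/4,3/4]$ or jump by more than $1/2$. By (7) and (8),

$$\nu_K(t\ge\tfrac14)\le4K(n+2)e^{-\Psi}\le8nKe^{-\Psi}.\tag{9}$$

The output noise adds more than $1/4$ to $\langle w,Y\rangle$ with probability at most $e^{-n/(8T_*)}\le e^{-\Psi}$. Hence $\mathbf P(\langle w,Y\rangle\ge1/2)\le0.09$ in the stated range of $K$.

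Under $\pi_\star$, the variable $\langle w,x\rangle$ is a centered Gaussian with variance $\|w\|^2/(n\alpha)\ge1$. It exceeds $1/2$ with probability greater than $0.3$. $\square$

*Remark 4.2 (Other networks).* On a three-dimensional torus with even side and weights $1/6$, one has $\gamma\asymp n^{-2/3}$ and $g=O(1)$. The barrier is then $\Psi\gtrsim n^{1/3}e^{-O(T_*)}$, so freezing is not special to expanders. The theorem says nothing when $\gamma n=O(1)$, as on cycles and binary trees.

## 5 Analysis of Sampling on Fine Lattices

We now turn to general potentials. The first lemma controls a single conditional distribution.

**Lemma 5.1.** *Let $f$ be convex and $\beta$-smooth. Suppose $v\beta d\le1/8$ and $\omega:=\omega(v/(1+v\beta))\le1/24$. Let $U(x)=f(x)+\|x-y\|^2/(2v)$ have minimizer $x^*$ over $\mathbb R^d$. Then*

$$(1+v\beta)^{-d/2}(1-\omega)\le\frac{\det\Lambda}{(2\pi v)^{d/2}}\sum_{x\in\Lambda}e^{U(x^*)-U(x)}\le1+\omega.$$

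*Moreover, the law proportional to $e^{-U}$ on $\Lambda$ has covariance at most $2vI$.*

*Proof.* The difference $U(x)-U(x^*)$ lies between $\|x-x^*\|^2/(2v)$ and $(1+v\beta)$ times that quantity. Now (2) gives the first claim. For a unit vector $e$, the same bounds and completion of the square give

$$1+\frac{\mathbf E\langle e,x-x^*\rangle^2}{2v}\le\mathbf E\cosh\frac{\langle e,x-x^*\rangle}{\sqrt v}\le\frac{e^{1/2}(1+\omega)}{e^{-1/16}(1-\omega)}\le2.\qquad\square$$

Next we introduce an auxiliary field, used only in the analysis. Fix $0<h\le\eta/4$ and put $R=I-hL/\eta$. Given $x\sim\mu$, draw $\phi\sim\mathcal N(Rx,hR)$. Expanding the square shows that $(x,\phi)$ has density proportional to

$$\exp\Big(-\frac12\phi^\top M\phi-\sum_i\Big[f_i(x_i)+\frac{\|x_i-\phi_i\|^2}{2h}\Big]\Big),\qquad M=LR^{-1}/\eta.\tag{10}$$

Thus the clients are independent given $\phi$. In addition, $M^+\preceq\eta G$ and $\bar\phi=\bar x+\mathcal N(0,\frac hnI_d)$.

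**Lemma 5.2.** *Suppose $\mu^\phi$ satisfies LSI($\rho$) and $\operatorname{Cov}(x\mid\phi)\preceq2hI$ for every $\phi$. Then*

$$\mathrm{KL}(\nu_K\|\mu)\le(1+\rho h/2)^{-K}\,\mathrm{KL}(\nu_0\|\mu).$$

*Proof.* Step 1 of the algorithm does not increase the divergence. Let $\nu$ be the law after that step, and attach $\phi$ to it by the same kernel. The chain rule gives

$$\mathrm{KL}(\nu\|\mu)=\mathrm{KL}(\nu^\phi\|\mu^\phi)+E,\qquad E=\mathbf E_{\nu^\phi}\,\mathrm{KL}\big(\nu(\cdot\mid\phi)\,\|\,\mu(\cdot\mid\phi)\big).$$

The laws $\mu(\cdot\mid\phi)$ form an exponential family with parameter $\phi/h$. Hence

$$\nabla\log\frac{d\nu^\phi}{d\mu^\phi}=\frac{m(\phi)}h,\qquad m(\phi)=\mathbf E_\nu[x\mid\phi]-\mathbf E_\mu[x\mid\phi].$$

The covariance bound holds for every member of the family, so each member is sub-Gaussian with variance proxy $2h$. The variational formula for KL then gives $\mathbf E\|m(\phi)\|^2\le4hE$. By LSI, $\mathrm{KL}(\nu^\phi\|\mu^\phi)\le2E/(\rho h)$, and therefore

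$$\mathrm{KL}(\nu^\phi\|\mu^\phi)\le\mathrm{KL}(\nu\|\mu)/(1+\rho h/2).$$

The density $d\nu/d\mu$ depends only on $x_A$, and $x_A,x_B$ are independent given $\phi$. So $x_B$ has the same conditional law given $\phi$ under $\nu$ and $\mu$. The divergence after Step 2 equals $\mathrm{KL}(\nu^B\|\mu^B)$, which by data processing is at most $\mathrm{KL}(\nu^\phi\|\mu^\phi)$. $\square$

**Theorem 5.3.** *Let Assumptions 3.1 and 3.2 hold, and let $\epsilon\in(0,1]$. Suppose*

$$\eta\le\frac{\epsilon\gamma}{8\beta nd},\qquad\omega(\eta/5)\le\frac{\epsilon}{12n}.$$

*The second condition holds whenever $T\ge d+\log(n/\epsilon)$. Then*

$$\mathrm{TV}(\operatorname{law}(Y),\pi_\star)\le\frac\epsilon2+\sqrt{\tfrac12(1+\eta\alpha/16)^{-K}\,\mathrm{KL}(\nu_0\|\mu)}.$$

*Proof.* The sufficient condition on $T$ follows from (4). Take $h=\eta/4$, and let $\tilde f_i(y)=\min_x\{f_i(x)+\|x-y\|^2/(2h)\}$ be the Moreau envelope of $f_i$. It is $\beta$-smooth and $\alpha/(1+h\alpha)$-strongly convex, and $(1-h\beta)f_i\le\tilde f_i\le f_i$.

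Sum (10) over $x$ and apply Lemma 5.1 with $v=h$. This shows that $\log\mu^\phi$ differs from $-\frac12\phi^\top M\phi-\sum_i\tilde f_i(\phi_i)$ by a function of oscillation

$$\Delta\le ndh\beta/2+3n\,\omega(\eta/5)\le9\epsilon/32.$$

Hence $\mu^\phi$ satisfies LSI($\alpha/2$). Lemma 5.1 also gives the covariance bound, so Lemma 5.2 applies with factor $1+\eta\alpha/16$.

It remains to bound the stationary bias. In stationarity, $Y$ has the law of $\bar\phi$. Up to the same oscillation $\Delta$, its density is proportional to

$$p(a)=\mathbf E\exp\Big(-\sum_i\tilde f_i(a+\zeta_i)\Big),\qquad\zeta\sim\mathcal N(0,M^+),\quad M^+\preceq(\eta/\gamma)I.$$

Write $V=\sum_if_i$. Jensen's inequality and smoothness give

$$p(a)\ge e^{-V(a)-\eta\beta nd/(2\gamma)}.$$

Convexity and $\|\nabla\tilde f_i\|^2\le2\beta\tilde f_i$ give

$$p(a)\le\exp\Big(-\sum_i\tilde f_i(a)+\frac{\eta}{2\gamma}\sum_i\|\nabla\tilde f_i(a)\|^2\Big)\le e^{-cV(a)},\qquad c=1-\frac{2\eta\beta}{\gamma}.$$

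Since $V$ is convex with minimum $0$, dilation about its minimizer yields $\int e^{-cV}\le c^{-d}\int e^{-V}$. The density of $\bar\phi$ is therefore at least $c^de^{-\Delta-\eta\beta nd/(2\gamma)}\pi_\star$. Its TV distance to $\pi_\star$ is at most

$$\frac{2d\eta\beta}{\gamma}+\Delta+\frac{\eta\beta nd}{2\gamma}\le\frac\epsilon8+\frac{9\epsilon}{32}+\frac{\epsilon}{16}\le\frac\epsilon2.$$

Pinsker's inequality completes the proof. $\square$

With a small enough constant, the step size of YFLC satisfies the step-size conditions of both Theorem 4.1 and Theorem 5.3. At that step size, Theorem 5.3 needs no more iterations than their Proposition 5.5. Combining the two theorems gives the optimal message length.

**Proposition 5.4.** *Fix $\gamma_0>0$ and $\epsilon\in(0,1/5)$. Let Assumption 3.2 hold with $\gamma\ge\gamma_0$, and set*

$$b_\star=\frac d2\log_2\Big(1+\frac{\log n}{d}\Big).$$

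*There are constants $C,n_0$, depending only on $\gamma_0$ and $\epsilon$, with the following properties.*

*(a) For every $\eta\le\epsilon\gamma/(8\beta nd)$, there are a lattice and prefix codes that work for all potentials in Assumption 3.1 and all warm starts. Every message has expected length at most $b_\star+Cd$, and accuracy $\epsilon$ is reached in $O(\log(1/\epsilon)/(\eta\alpha))$ iterations.*

*(b) Let $n\ge n_0$, $\eta\le1/(n\alpha)$ and $f_i=\frac\alpha2\|x\|^2$. Take any lattice and any lossless prefix codes, which may depend on the past. If some message has expected length below $b_\star-Cd$, there is a warm start from which the TV error exceeds $1/5$ for all $1\le K\le\exp(n^{1/3})$.*

*Proof.* Put $b=\log_2\big((2\pi\eta)^{d/2}/\det\Lambda\big)$. Minkowski's theorem gives $\ell\le\sqrt d\,(\det\Lambda^*)^{1/d}$, so every lattice has $b\ge\frac d2\log_2(T/d)$. By the Minkowski–Hlawka theorem, some lattice has $\ell\ge c\sqrt d\,(\det\Lambda^*)^{1/d}$ with $c>0$ universal. That lattice has $b\le\frac d2\log_2(T/d)+O(d)$.

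(a) Scale this lattice so that $T=d+\log(n/\epsilon)$. Theorem 5.3 gives the iteration count.

Let $v_i=\eta/s_i$. Encode the increment $\xi$ of client $i$ with a Shannon code for the weights $e^{-\|\xi\|^2/(2v_i)}$ on $\Lambda$. By (1) and (2), its length is at most

$$b+\tfrac d2\log_2(2/\gamma)+2+\|\xi\|^2/v_i.$$

In stationarity, the old and new values are conditionally i.i.d. Lemma 5.1 applies with $v=v_i$ and gives $\mathbf E\|\xi\|^2\le4dv_i$. A warm start at most doubles this expectation.

(b) Let $c_0=\gamma_0/(16\pi^2)$. If $T\le c_0\log n$, Theorem 4.1 with $u=1$ gives $\Psi\ge\gamma_0\sqrt n/24$ for large $n$, and the conclusion follows.

Suppose instead that $T>c_0\log n$. We show that no message is as short as assumed. If $c_0\log n<d$, then $b_\star-Cd\le0$ for a suitable $C$. Otherwise $T\ge d$, and (4) gives $\omega(\eta/2)\le1/2$. Given the past, a new value is a lattice Gaussian with variance parameter $\eta/(s_i+\eta\alpha)\ge\eta/2$. By (2), each of its atoms has probability at most $2\det\Lambda/(\pi\eta)^{d/2}$. Its conditional entropy, and hence the expected code length, is at least $b-d/2-1\ge b_\star-Cd$. $\square$

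*Remark 5.5 (Cubic grids).* For $\Lambda=\delta\mathbb Z^d$, the sum $1+\omega$ factorizes over coordinates, and $T=1+\log(nd/\epsilon)$ suffices in Theorem 5.3. On expanders, this explicit lattice uses $\frac12\log_2\log(nd/\epsilon)+O(1)$ bits per coordinate.

## 6 The Exact Threshold on Expanders

We now show that the constant $2\pi^2g$ in Theorem 4.1 cannot be improved. Let $K_{\rm mix}$ be the least $K$ such that $\mathrm{TV}(\nu_K,\mu)\le1/10$ for every warm start.

**Theorem 6.1.** *Consider networks satisfying Assumption 3.2, with $n\to\infty$, $\inf\gamma>0$ and $\max_i|G_{ii}-g_\infty|\to0$ for a constant $g_\infty$. Let $d=1$, $\Lambda=\delta\mathbb Z$ and $f_i(x)=\alpha x^2/2$. Suppose $n^{-O(1)}\le\eta\alpha\le1/n$ and, for a fixed $\tau>0$,*

$$\frac{\eta}{\delta^2}=(\tau+o(1))\frac{\log n}{2\pi^2g_\infty}.$$

*(a) If $\tau<1$, then $K_{\rm mix}=\exp(n^{1-\tau+o(1)})$.*

*(b) If $\tau>1$, then $K_{\rm mix}=O(1/(\eta\alpha))$. For each fixed $\epsilon>0$ and all large $n$, the output from a warm start is within $\epsilon$ of $\pi_\star$ in TV after $O(1/(\eta\alpha))$ iterations.*

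The upper bounds need one new fact. In the dual sum (2), a short integer vector with nonzero total costs essentially as much energy as a single unit vector.

**Lemma 6.2.** *For the networks of Theorem 6.1 and any fixed $k_0$, we have $q^\top Gq\ge g_\infty-o(1)$, uniformly over $q\in\mathbb Z^n$ with $\|q\|_1\le k_0$ and $\sum_iq_i\ne0$.*

*Proof.* Let $\lambda=n^{-1/2}$ and $G^\lambda=(L+\lambda I)^{-1}$. This is the Green function of the network grounded at an extra vertex, which is joined to every client with weight $\lambda$. The all-minors matrix-tree theorem (Chaiken, 1982) gives

$$G^\lambda_{ij}=\sum_Fp_F\,\mathbf 1\{i,j\in S_F\},\qquad p_F\ge0.$$

Here $F$ ranges over spanning forests with two trees, and $S_F$ is the tree that misses the extra vertex. Each $q(S_F)=\sum_{i\in S_F}q_i$ is an integer, so

$$q^\top G^\lambda q=\sum_Fp_F\,q(S_F)^2\ge\Big|\sum_Fp_F\,q(S_F)\Big|=\Big|\sum_iq_iG^\lambda_{ii}\Big|.$$

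Every entry of $G^\lambda-G$ is at most $1/(n\lambda)+\lambda/\gamma^2=o(1)$ in absolute value. The right side is therefore $g_\infty|\sum_iq_i|+o(1)$, and the left side is $q^\top Gq+o(1)$. $\square$

*Proof of Theorem 6.1.* Rescale so that $\delta=1$. Then $\eta=T$, the product $\eta\alpha$ is unchanged, and $n\alpha\le1$ for large $n$.

*Lower bound.* On $\{|\bar x|<1/4\}$, the shift $x\mapsto x+\mathbf 1$ multiplies $\mu$ by at least $e^{-3/4}$. Together with symmetry, this gives $\mu(\bar x\ge1/4)\ge0.24$. By (9) with $w=1$, we obtain $K_{\rm mix}\ge e^\Psi/(100n)$, where $\Psi=n^{1-\tau(1+u)^2+o(1)}$. Letting $u$ be small proves the lower bound in (a).

*Upper bounds.* Fix $u\in(0,1/4)$ and use the auxiliary field with $h=u\eta$. Put

$$\varkappa=\frac1{1+h\alpha},\qquad z=e^{-2\pi^2\varkappa h},\qquad\psi=\varkappa\phi.$$

For large $n$, $z\le n^{-u\tau/(3g_\infty)}$. Sum (10) over $x$, using (2). The density of $\psi$ is proportional to the density of $\mathcal N(0,Q^{-1}-\varkappa hI)$ times $\prod_i\theta_z(\psi_i)$.

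Write $\psi=a\mathbf 1+\zeta$ with $\zeta\perp\mathbf 1$. Under the Gaussian factor, $a\sim\mathcal N(0,\varkappa/(n\alpha))$ and $\zeta\sim\mathcal N(0,\Gamma)$ are independent, where $\Gamma=\Pi(Q^{-1}-\varkappa hI)\Pi$. Comparing eigenvalues gives, for large $n$,

$$(1-3u)\,TG\preceq\Gamma\preceq TG.\tag{11}$$

The marginal density of $a$ is its Gaussian density times a multiple of

$$\Theta(a)=\mathbf E_{\zeta\sim\mathcal N(0,\Gamma)}\prod_i\theta_z(a+\zeta_i).$$

Appendix A.1 uses Lemma 6.2 to prove that, for large $n$,

$$\Delta:=\operatorname{osc}\log\Theta\le n^{1-\tau(1-4u)}.\tag{12}$$

We now apply the two-scale criterion (Otto & Reznikoff, 2007; Grunewald et al., 2009, Theorem 3). In an orthogonal splitting of the space, suppose the conditionals satisfy LSI($\rho_1$), the marginal satisfies LSI($\rho_2$), and the mixed Hessian of the potential has norm at most $\kappa$. The criterion then gives LSI($\rho$) with

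$$\frac1\rho\le\frac1{\rho_1}+\frac{1+\kappa^2/\rho_1^2}{\rho_2}.$$

By (5), $|(\log\theta_z)''|=O(z)=o(\gamma/T)$. By (11), the conditionals of $\zeta$ are strongly log-concave with $\rho_1=\gamma/(2T)$, and $\kappa\le\rho_1$. The marginal of $\sqrt n\,a$ has $\rho_2=\alpha e^{-\Delta}$. For large $n$, it follows that $\mu^\phi$ satisfies LSI($\alpha e^{-\Delta}/4$). Lemmas 5.1 and 5.2 now yield

$$\mathrm{KL}(\nu_K\|\mu)\le\big(1+u\eta\alpha e^{-\Delta}/8\big)^{-K}\log2.$$

Thus $K_{\rm mix}=O(e^\Delta/(u\eta\alpha))$. Since $u$ is arbitrarily small, (12) completes the proof of (a).

For (b), choose $u$ with $\tau(1-4u)>1$, so that $\Delta\to0$. In stationarity, $\bar\phi=a/\varkappa$ is within $\Delta$ in TV of $\mathcal N(0,(1+h\alpha)/(n\alpha))$. The output $Y$ is distributed as $\bar\phi$ plus independent Gaussian noise of variance $(\eta/4-h)/n$. It is therefore within $\Delta+O(\eta\alpha)=o(1)$ of $\pi_\star$. $\square$

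*Remark 6.3 (More edges can be much slower).* The complete bipartite network with equal sides and weights $2/n$ has $\gamma=1$ and $g_\infty=1$. Now take $D$-regular bipartite expanders of growing girth, with weights $1/D$. Dominated convergence in $G_{ii}=\int_0^\infty((e^{-tL})_{ii}-1/n)\,dt$ gives the Green function of the $D$-regular tree, so $g_\infty=(D-1)/(D-2)$. Lubotzky, Phillips & Sarnak (1988) construct such networks with $D=6$.

Choose $\eta/\delta^2=0.9\log n/(2\pi^2)$ on both families. The complete network has $\tau=0.9$ and needs $\exp(n^{0.1+o(1)})$ iterations. Its $6$-regular subnetwork has $\tau=1.125$ and needs $O(1/(\eta\alpha))$. The benefit of connectivity in the bound of YFLC can thus be reversed at finite precision.

## 7 Conclusions

On expanders, with warm starts and constant accuracy, restricting the client-only Gibbs sampler to a shared lattice shortens its messages to $\frac d2\log_2(1+\frac{\log n}d)+O(d)$ bits. No lattice improves this by more than $O(d)$ bits without freezing.

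The exact threshold is proved only for the one-dimensional Gaussian target. Extending it to general potentials, and finding the precision needed on trees, remain open. Our lower bound also relies on all clients using the same fixed lattice, so it would be interesting to know what client-specific offsets can achieve.

## References

- A. Abdesselam and V. Rivasseau. Trees, forests and jungles: a botanical garden for cluster expansions. In *Constructive Physics*, 1995.
- F. Ascolani, H. Lavenant and G. Zanella. Entropy contraction of the Gibbs sampler under log-concavity. Preprint, 2024.
- W. Banaszczyk. New bounds in some transference theorems in the geometry of numbers. *Math. Ann.*, 1993.
- R. Bauerschmidt and T. Bodineau. A very simple proof of the LSI for high temperature spin systems. *J. Funct. Anal.*, 2019.
- R. Bauerschmidt and T. Bodineau. Spectral gap critical exponent for Glauber dynamics of hierarchical spin models. *Comm. Math. Phys.*, 2020.
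- A. Bristiel. Mixing profile for Glauber dynamics of the discrete Gaussian Free Field starting from super-harmonic functions. arXiv:2609.27689, 2026.
- D. Brydges and T. Kennedy. Mayer expansions and the Hamilton–Jacobi equation. *J. Stat. Phys.*, 1987.
- S. Chaiken. A combinatorial proof of the all minors matrix tree theorem. *SIAM J. Algebraic Discrete Methods*, 1982.
- J. Ginibre. General formulation of Griffiths' inequalities. *Comm. Math. Phys.*, 1970.
- M. Göpfert and G. Mack. Proof of confinement of static quarks in 3-dimensional U(1) lattice gauge theory for all values of the coupling constant. *Comm. Math. Phys.*, 1982.
- N. Grunewald, F. Otto, C. Villani and M. Westdickenberg. A two-scale approach to logarithmic Sobolev inequalities and the hydrodynamic limit. *Ann. Inst. H. Poincaré Probab. Statist.*, 2009.
- A. Lubotzky, R. Phillips and P. Sarnak. Ramanujan graphs. *Combinatorica*, 1988.
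- A. Marcus, D. Spielman and N. Srivastava. Interlacing families II: mixed characteristic polynomials and the Kadison–Singer problem. *Ann. of Math.*, 2015.
- D. Micciancio and O. Regev. Worst-case to average-case reductions based on Gaussian measures. *SIAM J. Comput.*, 2007.
- F. Otto and M. Reznikoff. A new criterion for the logarithmic Sobolev inequality and two applications. *J. Funct. Anal.*, 2007.
- R. Peled, W. Samotij and A. Yehudayoff. Lipschitz functions on expanders are typically flat. *Combin. Probab. Comput.*, 2013.
- O. Regev and N. Stephens-Davidowitz. An inequality for Gaussians on lattices. *SIAM J. Discrete Math.*, 2017.
- M. Vono, D. Paulin and A. Doucet. Efficient MCMC sampling with dimension-free convergence rate using ADMM-type splitting. *JMLR*, 2022.
- M. Vono, V. Plassier, A. Durmus, A. Dieuleveut and E. Moulines. QLSD: quantised Langevin stochastic dynamics for Bayesian federated learning. *AISTATS*, 2022.
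- B. Yuan, J. Fan, J. Liang and Y. Chen (YFLC). Client-only distributed Markov chain Monte Carlo sampling over a network. *TMLR*.
- B. Yuan, J. Fan, J. Liang, A. Wibisono and Y. Chen. On a class of Gibbs sampling over networks. *COLT*, 2023.
- R. Zhang, A. G. Wilson and C. De Sa. Low-precision stochastic gradient Langevin dynamics. *ICML*, 2022.

## A Appendix

### A.1 Proof of the barrier estimate (12)

Throughout, $n$ is large. Taking logarithms in (5) gives

$$\log\theta_z(y)=\text{const}+\sum_{k\ne0}c_ke^{2\pi\mathrm iky},\qquad|c_k|=\frac{z^{|k|}}{|k|(1-z^{2|k|})}\le\frac{2z^{|k|}}{|k|}.$$

Up to a constant, $\log\Theta(a)=\log\mathbf Ee^{F}$, where

$$F=\sum_i\sum_{k\ne0}c_ke^{2\pi\mathrm ik(a+\zeta_i)}$$

is bounded and real. We expand this logarithm in cumulants.

**The tree formula.** For centered jointly Gaussian $W_1,\dots,W_r$ with covariance $C$, the formula of Brydges & Kennedy (1987) and Abdesselam & Rivasseau (1995) states that

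$$\operatorname{cum}(e^{\mathrm iW_1},\dots,e^{\mathrm iW_r})=\sum_{\mathcal T}\prod_{\{j,l\}\in\mathcal T}(-C_{jl})\ \mathbf E\exp\Big(-\frac12\sum_{j,l}s_{jl}C_{jl}\Big).\tag{13}$$

The sum is over trees on $\{1,\dots,r\}$. The expectation gives each edge an independent uniform label in $[0,1]$. The number $s_{jl}$ is the smallest label on the path from $j$ to $l$, with $s_{jj}=1$.

By multilinearity, the $r$-th cumulant of $F$ is a sum over clients $i_1,\dots,i_r$ and nonzero integers $k_1,\dots,k_r$. Each term is $e^{2\pi\mathrm ia\sum_jk_j}\prod_jc_{k_j}$ times (13), with $C_{jl}=4\pi^2k_jk_l\Gamma_{i_ji_l}$.

Let $\mathcal P_t$ be the partition into components formed by the edges with label above $t$. Then

$$\frac12\sum_{j,l}s_{jl}C_{jl}=2\pi^2\int_0^1\sum_{P\in\mathcal P_t}q_P^\top\Gamma q_P\,dt,\qquad q_P=\sum_{j\in P}k_je_{i_j}.\tag{14}$$

In particular, the exponential in (13) is at most $1$.

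**Convergence.** We have

$$\Pi Q^{-1}\Pi=T\int_0^\infty e^{-t\eta\alpha}(e^{-tL}-J)\,dt,\qquad\|e^{-tL}-J\|_{\infty\to\infty}\le\min\{2,\sqrt n\,e^{-\gamma t}\}.$$

Hence $b:=4\pi^2\|\Gamma\|_{\infty\to\infty}=O(\log^2n)$.

For a fixed tree, sum over the clients by removing one leaf at a time. This bounds the sum of $\prod|C_{jl}|$ by $nb^{r-1}\prod_j|k_j|^{\deg j}$. For $r\ge2$, Cayley's formula gives

$$\sum_{\mathcal T}\prod_j|k_j|^{\deg j}=\Big(\prod_j|k_j|\Big)\Big(\sum_j|k_j|\Big)^{r-2}\le r!\prod_j|k_j|e^{|k_j|}.$$

The resulting bound also holds for $r=1$.

Set aside a factor $z^{\sum_j|k_j|/2}\le1$ from each term. After division by $r!$, the absolute values of what remains at order $r$ sum to at most

$$nb^{r-1}\Big(\sum_{k\ne0}2(e\sqrt z)^{|k|}\Big)^r\le nb^{r-1}(22\sqrt z)^r.\tag{15}$$

Since $z$ is polynomially small, $b\sqrt z\to0$. The sum of (15) over $r\ge1$ is then at most $n/2$, and the cumulant series of $s\mapsto\log\mathbf Ee^{sF}$ has radius of convergence greater than $1$. This function is real analytic on $\mathbb R$, so the series represents it at $s=1$.

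**Terms that depend on $a$.** These are the terms with $\sum_jk_j\ne0$. Put $k_0=6g_\infty/u$ and distinguish two cases.

- If $\sum_j|k_j|>k_0$, the factor set aside is at most $z^{k_0/2}\le n^{-\tau}$.
- If $\sum_j|k_j|\le k_0$, every partition $\mathcal P_t$ has a part $P$ for which $q_P$ has nonzero total and $\|q_P\|_1\le k_0$. By (11), (14) and Lemma 6.2, the exponential in (13) is at most
$$\exp\big(-2\pi^2(1-3u)T(g_\infty-o(1))\big)\le n^{-\tau(1-4u)}.$$

In both cases the term gains a factor $n^{-\tau(1-4u)}$ over the bound (15). The part of $\log\Theta$ that depends on $a$ is therefore at most $\frac12n^{1-\tau(1-4u)}$ in absolute value, which proves (12). $\square$
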